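\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathsf T}
\newcommand{\Cv}{\mathsf C}

\begin{document}

\title{Exponential Stabilization with Multiple Input Delays and Wideband Gaussian Gains: The Exact Limiting Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilization limits for systems with random input gains are usually computed from an It\^o model, in which the gains are white. We find the limit for a linear system with multiple input delays and time-correlated gains, as their bandwidth tends to infinity. The gains are independent stationary Gaussian processes with a common, slowly varying spectral factor, and the controller may be any causal function of them. For fixed delays, the best mean-square decay rate converges whenever the predictability of each gain across its delay, an explicit spectral quantity, has a limit in $[0,\infty]$. The limiting rate is determined by a modified algebraic Riccati equation with one new term per channel. Consequently, the It\^o model gives the correct limit for all plants if and only if the predictabilities vanish. An echo of vanishing amplitude can remove the It\^o threshold altogether. For a single Gauss--Markov gain with correlation time $\eps$, the model becomes valid once the delay passes $\frac\eps2\ln\frac1\eps$. The proof reduces the system exactly to an It\^o system with a rapidly varying random drift.
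\end{abstract}

\section{Introduction}

Input delays and random input gains occur together in networked control. In a deterministic system the delays can be removed by a predictor \cite{MO,Art}. Random gains are commonly modelled by white noise, which leads to It\^o systems with control-dependent noise. Without delay, their mean-square stabilizability is decided by a Riccati equation \cite{AZ,Damm}. Such noise imposes a fundamental limit: a single-input plant can be stabilized only if the signal-to-noise ratio of the gain exceeds a bound fixed by its unstable poles \cite{Elia,CWQ}. Zhang and Xu \cite{ZX} extended the Riccati theory to one input delay. Xu and Zhang \cite{XZ} considered multiple delays, obtaining their It\^o system from a plant whose delayed inputs have white random gains.

A physical gain has a positive correlation time, so one must ask whether the It\^o threshold constrains the physical system. The classical justifications of white-noise models concern a fixed closed loop \cite{WZ,BP}. The results of \cite{KR,PSY} on optimal control under wideband noise keep the control out of the noise coefficient. When the control multiplies the noise, pathwise control problems are known to degenerate \cite{DFG}, because the input can be correlated with the noise. A delay hinders this correlation but does not exclude it. The closest work we know is that of Dolinsky \cite{Dol}, who solves a finite-horizon exponential utility problem for a scalar Gaussian price observed with delay. His optimal strategy is affine in the delayed noise, and his dual measure has memory shorter than the delay. Both features reappear below. Stabilization raises two further obstacles. The input is unbounded in amplitude and frequency, so it can exploit arbitrarily small correlations. Moreover, mean-square rates on an infinite horizon depend on exponentially rare events, which weak convergence does not control.

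Starting from the model of \cite{XZ}, we settle the question for independent stationary Gaussian gains with a common slowly varying spectral factor. The controller may observe the past of the gains. The delays are fixed, or vary as in Assumption~\ref{a2}. We attach to each channel a number $c_i\in[0,\infty]$, the limiting predictability of its gain across its delay, and introduce a Riccati equation containing these numbers. First, we show that in the wideband limit no causal controller, linear or not, exceeds the rate given by this equation. Second, we attain every smaller rate by modulating a predictor feedback with random carriers formed from the past gains. Thus $c=0$ is necessary and sufficient for the It\^o model to be correct for all plants, and the error of the model is known exactly when $c\ne0$.

Section 2 states the problem. Section 3 gives the reduction to an It\^o system and constructs the carriers. Section 4 contains the main results and examples, and Section 5 concludes. The longer proofs are in the appendices.

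\textbf{Notation.} A prime denotes transposition, $|\cdot|$ is the Euclidean or induced norm, and $|x|_P^2=x'Px$. The norm and inner product of $L^2(R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Kernels are real and extended by zero. We write $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)dt$ and $\check f(t)=f(-t)$. The operator $\Cv_f$ is convolution with $f$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The processes $w_0,\dots,w_r$ are independent two-sided standard Brownian motions on canonical path space, $\mathcal F_t$ is generated by their increments up to $t$, and $(f*dw_i)(t)=\int f(t-s)dw_i(s)$. Unless stated otherwise, limits and $o(1)$ refer to $\eps\to0$ along a sequence.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+\sum_{i=0}^r\big(B_i+\xi_i(t)\bar B_i\big)u(t-h_i),\qquad \xi_i=G*dw_i,
\end{equation}
where $x(t)\in R^n$, $u(t)\in R^m$ and $h_i\ge0$. The initial state $x_0$ and the square-integrable initial input are deterministic. The matrices are fixed. The kernel $G\in L^2(0,\infty)$ and the delays may depend on $\eps$, which is suppressed in the notation.

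\begin{assumption}\label{a1}
$G$ is minimum phase, that is, its right translates span a dense subspace of $L^2(0,\infty)$. Its transform has no real zero, $\hat G(0)=1$, and
\begin{equation}\label{mod}
\big|\hat G(\omega+\nu)/\hat G(\omega)-1\big|\le\mm(\eps|\nu|)\qquad\text{for all }\omega,\nu\in R.
\end{equation}
Here $\mm$ is nondecreasing, polynomially bounded, independent of $\eps$, and $\mm(0+)=0$.
\end{assumption}

\emph{Remark 1.} Minimum phase means that $\mathcal F_t$ is also generated by the past of the gains. Condition (\ref{mod}) says that the spectral factor varies on the scale $1/\eps$, so $\xi_i$ tends to white noise of unit intensity. It holds for $G(t)=\eps^{-1}G_0(t/\eps)$ whenever $G_0$ has unit integral and a rational transfer function with all poles and zeros in the open left half-plane. The networked system of \cite[Remark 1]{XZ} corresponds to $B_i=\mu_i\bar B_i$ with scalars $\mu_i$.

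Define the \emph{predictability} of the gain across a delay $h$ by
\begin{equation}\label{J}
J(h)=\sup_{0\ne f\in L^2(h,\infty)}\frac{\langle f,G\rangle^2}{\|\check G*f\|^2}
=\min\big\{\|\beta\|^2:\ \beta\in L^2(R),\ G*\beta=G\text{ on }(h,\infty)\big\}.
\end{equation}
The two expressions agree by the Riesz representation theorem, with $\min\emptyset=\infty$. The first is a signal-to-noise ratio. The signal $f*dw_i$ is known $h$ time units in advance, and its product with $\xi_i$ has mean $\langle f,G\rangle$. Its product with an independent copy of $\xi_i$ has noise intensity $\|\check G*f\|^2$.

\begin{assumption}\label{a2}
For each $i$, $h_i\to\tau_i<\infty$ and $J(h_i)\to c_i\in[0,\infty]$. If $c_i<\infty$, then $h_i/\eps\to\infty$. If $h_i$ depends on $\eps$, then $B_i=\mu_i\bar B_i$ for a scalar $\mu_i$.
\end{assumption}

\emph{Remark 2.} By (\ref{mod}), $\|G\|^2\ge\|\hat G\|_\infty^2/[\pi\eps(1+\mm(1))^2]$. Hence $\hat G$ is bounded, and $f=G$ in (\ref{J}) gives $J(0)\to\infty$. An undelayed channel therefore has $c_i=\infty$. For fixed delays, Assumption~\ref{a2} only requires that the $J(h_i)$ converge in $[0,\infty]$, which always holds along a subsequence.

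The It\^o model of (\ref{sys}) is
\begin{equation}\label{ito}
dx(t)=\Big(Ax(t)+\sum_{i=0}^rB_iu(t-\tau_i)\Big)dt+\sum_{i=0}^r\bar B_iu(t-\tau_i)dw_i(t).
\end{equation}

\begin{definition}
A rate $\alpha\in R$ is achievable if, for all initial data, there is an $\mathcal F_t$-progressively measurable input with
\[
\sup_{t\ge0}e^{\alpha t}E\big(|x(t)|^2+|u(t)|^2\big)<\infty .
\]
The optimal rate is the supremum of the achievable rates. For (\ref{sys}) it is denoted by $\alpha_\eps$. A system is mean-square exponentially stabilizable if its optimal rate is positive.
\end{definition}

\emph{Problem}: Find the limit of $\alpha_\eps$, and decide when it equals the optimal rate of (\ref{ito}).

We first split each gain into a part whose memory is shorter than the delay and a predictable drift. This turns (\ref{sys}) into an It\^o system. We then construct inputs that extract the drift. Finally, we obtain matching necessary and sufficient conditions in terms of one Riccati equation.

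\section{Reduction of the original system into an It\^o system with random drift}

Assumptions \ref{a1} and \ref{a2} are in force from now on. Let $\I=\{i:c_i<\infty\}$ and fix $H>\max_i\tau_i$. Choose $\ell\to0$ with $\ell/\eps\to\infty$ and $\ell\le h_i$ for $i\in\I$, and put $d_i=h_i-\ell$. Fix a smooth $\psi_0$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. The kernel $g(t)=\psi_0(t/\ell)G(t)$ is supported in $[0,\ell]$, and Lemma~\ref{mult} in Appendix~\ref{apA} gives
\begin{equation}\label{g}
\|\hat g/\hat G-1\|_\infty\to0,\qquad \int_0^\ell g(\ell-s)e^{-As}ds\to I .
\end{equation}

\subsection{Finite-memory representation of the gains}

\begin{lemma}\label{rep}
For $i\in\I$ and small $\eps$ there are $g_i\in L^2(0,h_i)$ and $b_i\in L^2(d_i,\infty)$ such that $G=g_i+g_i*b_i$ and, for every fixed matrix $A$,
\[
\|b_i\|^2\to c_i,\qquad\|\hat b_i\|_\infty\to0,\qquad\big\|\widehat{e^{-A\cdot}g_i}/\hat G-I\big\|_\infty\to0 .
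\]
\end{lemma}

\emph{Proof.} See Appendix \ref{apB}.

Consequently,
\begin{equation}\label{eta}
\xi_i(t)=\int_{t-h_i}^tg_i(t-s)d\eta_i(s),\qquad d\eta_i=dw_i+\theta_idt,\qquad\theta_i=b_i*dw_i .
\end{equation}
The predictor $z(t)=x(t)+\sum_i\int_t^{t+h_i}e^{A(t-s)}B_iu(s-h_i)ds$ of \cite{Art} satisfies
\begin{equation}\label{z}
\dot z=Az+B_\eps u+\sum_i\xi_i(t)\bar B_iu(t-h_i),\qquad B_\eps=\sum_ie^{-Ah_i}B_i .
\end{equation}
For $i\in\I$ define the adapted processes
\[
v(t)=\int_0^\ell g(s)u(t+s-\ell)ds,\qquad U_i(t)=\int_0^{h_i}e^{-As}g_i(s)\bar B_iu(t+s-h_i)ds,
\]
and $e_i(t)=U_i(t)-\bar B_iv(t-d_i)$. Put $\tilde B=\big(\int_0^\ell g(\ell-s)e^{-As}ds\big)^{-1}B_\eps$ and
\begin{align}
y(t)=z(t)&+\sum_{i\in\I}\int_t^{t+h_i}e^{A(t-s)}\bar B_iu(s-h_i)\Big(\int_{s-h_i}^tg_i(s-s_1)d\eta_i(s_1)\Big)ds\nonumber\\
&-\int_0^\ell g(\ell-s_1)\int_{t-s_1}^te^{A(t-s-s_1)}\tilde Bu(s)\,ds\,ds_1 .\label{y}
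\end{align}

\begin{lemma}\label{red}
Let $z$ solve (\ref{z}), where $\bar B_i=0$ for $i\notin\I$. Let $u$ be progressively measurable, zero for $t<0$, and have locally bounded second moment. Then $y(0)=z(0)$ and
\begin{equation}\label{dy}
dy=(Ay+\tilde Bv)dt+\sum_{i\in\I}U_i\,(dw_i+\theta_idt).
\end{equation}
On every path with $u\in L^2(0,\infty)$ we have $\|e_i\|\le o(1)\|v\|$, where $o(1)$ is deterministic and independent of $u$.
\end{lemma}

\emph{Proof.} Solve (\ref{z}) by variation of constants and insert (\ref{eta}). Since $u(s-h_i)$ is $\mathcal F_{s-h_i}$-measurable, it can be moved inside the $d\eta_i$ integral. By the stochastic Fubini theorem, the $i$th noise term of $z(t)$ and the $i$th summand in (\ref{y}) add up to $\int_0^te^{A(t-s)}U_i(s)d\eta_i(s)$. The double integral subtracted in (\ref{y}), say $a(t)$, satisfies $\dot a=Aa+B_\eps u-\tilde Bv$. This proves (\ref{dy}).

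The transforms of $U_i$ and $v(\cdot-d_i)$ are $e^{-\mathrm i\omega h_i}\widehat{e^{-A\cdot}g_i}(-\omega)\bar B_i\hat u$ and $e^{-\mathrm i\omega h_i}\hat g(-\omega)\hat u$. The last claim follows from (\ref{g}), Lemma~\ref{rep} and Plancherel's theorem. \hfill$\square$

\subsection{Carriers correlated with the future gains}

Call $\bar c\in[0,\infty)^{r+1}$ a \emph{finite version} of $c$ if $\bar c_i=c_i$ for $i\in\I$. Put $\rho_j=1$ if $0<c_j<\infty$, and $\rho_j=0$ otherwise.

\begin{lemma}\label{car}
For every finite version $\bar c$ and $j=0,\dots,r$, there is $f_j\in L^2(h_j,\infty)$ such that, with $\chi_j=\check G*f_j$,
\[
\langle f_j,G\rangle\to\sqrt{\bar c_j},\qquad\|\chi_j\|\to\rho_j,\qquad\|\hat\chi_j\|_\infty\to0 .
\]
\end{lemma}

\emph{Proof.} See Appendix \ref{apB}.

The \emph{carrier} $\phi_j(t)=(f_j*dw_j)(t+h_j)$ is $\mathcal F_t$-measurable, and $E[\phi_j(t)\xi_j(t+h_j)]\to\sqrt{\bar c_j}$. An input modulated by $\phi_j$ thus acquires a mean effect through $\bar B_j$. We add an index $\ast$ for the unmodulated input, with $\phi_*=1$ and $\rho_*=1$.

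\section{Solution to the \emph{Problem}}

Let $B=\sum_ie^{-A\tau_i}B_i$ and $D_j=e^{-A\tau_j}\bar B_j$. For a finite version $\bar c$, consider the modified algebraic Riccati equation
\begin{equation}\label{are}
\begin{aligned}
A'P+PA+\alpha P+I&=PB\Omega^{-1}B'P+\sum_{j=0}^r\bar c_j\,PD_j\Omega^{-1}D_j'P,\\
\Omega&=I+\sum_{i=0}^re^{\alpha\tau_i}\bar B_i'P\bar B_i .
\end{aligned}
\end{equation}
Let $\alpha^*(c)$ be the supremum of those $\alpha$ for which (\ref{are}) has a solution $P>0$ for some finite version of $c$. We write $F_*=B$ and $F_j=\sqrt{\bar c_j}D_j$. The index $a$ ranges over $\{*,0,\dots,r\}$.

Multiplying $x$ and $u$ by $e^{\alpha t/2}$ replaces $A,B_i,\bar B_i$ by $A+\frac\alpha2I$, $e^{\alpha h_i/2}B_i$, $e^{\alpha h_i/2}\bar B_i$. It lowers all rates by $\alpha$ and leaves $B,B_\eps,D_j$ unchanged. We call this \emph{normalizing at $\alpha$}. The new input matrices may depend on $\eps$, but they converge, and Lemma~\ref{red} still applies.

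\begin{lemma}\label{alt}
Suppose that, for a given $\alpha$, (\ref{are}) has no solution $P>0$ for any finite version of $c$. Then there is $P\ge0$, $P\ne0$, with $PD_j=0$ for $j\notin\I$ and, for all vectors $x,v_a$,
\begin{equation}\label{cert}
x'(A'P+PA+\alpha P)x+\sum_{a\in\{*\}\cup\I}\Big(2x'PF_av_a+\sum_ie^{\alpha\tau_i}|\bar B_iv_a|_P^2\Big)\ge0 .
\end{equation}
\end{lemma}

\emph{Proof.} Normalize at $\alpha$, with delays $\tau_i$, and fix $\bar c$. Then (\ref{are}) is the Riccati equation, with unit weights, of the delay-free system
\[
dx=\Big(Ax+\sum_aF_av_a\Big)dt+\sum_{i,a}\bar B_iv_a\,dW_{ia}
\]
with independent Brownian motions $W_{ia}$. It has a solution $P>0$ if some constant feedback makes this system mean-square stable \cite{AZ,Damm}. For $X\ge0$, partitioned according to $(x,(v_a))$, set
\[
\mathcal D(X)=AX_{xx}+X_{xx}A'+\sum_a\Big(F_aX_{ax}+X_{xa}F_a'+\sum_i\bar B_iX_{aa}\bar B_i'\Big).
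\]
If $\mathcal D(X)<0$ for some $X\ge0$, we may take $X>0$. Since $X_{aa}\ge X_{ax}X_{xx}^{-1}X_{xa}$, the feedback $v_a=X_{ax}X_{xx}^{-1}x$ then satisfies a strict Lyapunov inequality, contrary to the hypothesis.

The convex cone $\{\mathcal D(X):X\ge0\}$ can therefore be separated from the negative definite matrices. This gives $P\ge0$ with $\operatorname{tr}P=1$ and $\operatorname{tr}P\mathcal D(X)\ge0$, which is (\ref{cert}) with the sum over all $a$. Let $\bar c_j\to\infty$ for $j\notin\I$ and take a limit point of $P$. The inequality keeps $\sqrt{\bar c_j}PD_j$ bounded, so $PD_j=0$ in the limit. \hfill$\square$

The necessary condition comes first.

\begin{theorem}\label{nec}
Under Assumptions \ref{a1} and \ref{a2}, if $\limsup\alpha_\eps>\alpha$, then (\ref{are}) has a solution $P>0$ for some finite version of $c$.
\end{theorem}

\emph{Proof.} See Appendix \ref{apC}.

The sufficient condition is constructive.

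\begin{theorem}\label{suf}
Under Assumptions \ref{a1} and \ref{a2}, suppose that (\ref{are}) has a solution $P>0$ for some finite version of $c$. Then $\alpha$ is achievable for (\ref{sys}) for all small $\eps$. It is achieved by the modulated predictor feedback (\ref{ctrl})--(\ref{rec}) with gains $K_a=-\Omega^{-1}F_a'P$.
\end{theorem}

\emph{Proof.} See Appendix \ref{apD}.

Together they give the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2},
\[
\lim_{\eps\to0}\alpha_\eps=\alpha^*(c)\in(-\infty,\infty].
\]
For all small $\eps$, system (\ref{sys}) is mean-square exponentially stabilizable if $\alpha^*(c)>0$, and is not if $\alpha^*(c)<0$.
\end{theorem}

\emph{Proof.} Theorems \ref{nec} and \ref{suf} give $\limsup\alpha_\eps\le\alpha^*(c)\le\liminf\alpha_\eps$. The input $u=0$ shows that $\alpha_\eps\ge-2|A|$. \hfill$\square$

\begin{corollary}\label{valid}
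The optimal rate of (\ref{ito}) is $\alpha^*(0)$. For given gains and delays as in Assumptions \ref{a1} and \ref{a2}, it equals $\lim\alpha_\eps$ for all admissible coefficient matrices if and only if $c=0$.
\end{corollary}

\emph{Proof.} Normalize (\ref{ito}) at $\alpha$, let $z$ be its predictor, and put $V=|z|_P^2+\sum_i\int_{t-\tau_i}^t|\bar B_iu|_P^2ds$. It\^o's formula gives
\[
\frac d{dt}EV=E\Big[z'(A'P+PA)z+2z'PBu+\sum_i|\bar B_iu|_P^2\Big].
\]
If $P>0$ solves (\ref{are}) with $\bar c=0$, then $u=K_*z$ makes $EV$ nonincreasing, so $\alpha$ is achievable. Otherwise the matrix of Lemma~\ref{alt}, applied with $c=0$, makes $EV$ nondecreasing for every input, so no larger rate is achievable. This proves the first claim and the sufficiency of $c=0$.

If $c_j>0$, take $n=m=1$, $\bar B_j=1$ and all other matrices zero. Then $\alpha^*(0)=0$, whereas $\alpha^*(c)$ is the positive root of $\alpha e^{\alpha\tau_j}=c_j$, or $\infty$ if $c_j=\infty$. \hfill$\square$

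\emph{Remark 3.} Even for $c=0$, (\ref{are}) differs from the equation in \cite[Theorem 3]{XZ}, which weights every channel through the longest delay. Take scalars $A>0$, $B_0=\bar B_0=1$, $B_1=\bar B_1=0$ and $\tau_0=0$. Then (\ref{ito}) is stabilizable exactly when $2A<1$, while that equation is solvable only if $2Ae^{2A\tau_1}<1$. We use no theorem of \cite{XZ}, but Appendix~\ref{apD} borrows its device of shifting each Brownian motion by its delay.

For one input, the predictability simply adds to the signal-to-noise ratio. Let $\mathcal H(A)=\sum_j\max(\operatorname{Re}\lambda_j(A),0)$.

\begin{corollary}\label{single}
Under Assumptions \ref{a1} and \ref{a2}, consider $\dot x=Ax+b(\mu+\xi_0(t))u(t-h_0)$ with scalar input, $(A,b)$ stabilizable and $h_0\to0$. For all small $\eps$, it is mean-square exponentially stabilizable if $2\mathcal H(A)<\mu^2+c_0$, and is not if $2\mathcal H(A)>\mu^2+c_0$.
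\end{corollary}

\emph{Proof.} Here (\ref{are}) is the Riccati equation of the pair $(A+\frac\alpha2I,b)$ with a white gain of signal-to-noise ratio $s=\mu^2+\bar c_0$. For $s>0$, that system is mean-square stabilizable exactly when the pair is stabilizable and $s>2\mathcal H(A+\frac\alpha2I)$ \cite{CWQ}. For $s=0$ the matrix must be Hurwitz. Apply Theorem~\ref{main} and the continuity of $\mathcal H$. \hfill$\square$

\emph{Example 1 (rational spectra).} For the rational kernels of Remark 1, every fixed positive delay has $c_i=0$. Indeed, $J(h)=\eps^{-1}J_0(h/\eps)$, where $J_0$ belongs to $G_0$. In (\ref{J}) take $\hat\beta=\widehat{\psi G_0}/\hat G_0$, where $\psi$ rises smoothly from $0$ to $1$ on $[L-1,L]$. The derivatives of $G_0$ decay exponentially and $1/\hat G_0$ grows polynomially, so $J_0(L)$ is exponentially small. For these gains, positive delays make the It\^o model asymptotically exact against all causal controllers.

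\emph{Example 2 (Gauss--Markov gain).} Let $G=G_1$, where $G_1(t)=\eps^{-1}e^{-t/\eps}$. Every $\beta$ in (\ref{J}) satisfies $G_1(h)=(G_1*\beta)(h)\le\|G_1\|\|\beta\|$, and a multiple of $G_1(h-\cdot)$ attains equality. Hence
\[
J(h)=\frac2\eps\,e^{-2h/\eps}.
\]
For $h_0=\frac\eps2(\ln\frac1\eps+s)$, the threshold in Corollary~\ref{single} is $\mathcal H(A)=\frac{\mu^2}2+e^{-s}$. The It\^o threshold $\mu^2/2$ is recovered exactly when $s\to+\infty$. A delay much longer than the correlation time is therefore not enough. For finite $s$, some unstable plants can be stabilized even through a gain of mean zero.

\emph{Example 3 (weak echo).} Fix $0<h<L$, $a_0>0$ and $0<p\le1$. Let $a_\eps=a_0\eps^p\le\frac12$ and
\[
\hat G(\omega)=\frac{1-a_\eps}{1+\mathrm i\eps\omega-a_\eps e^{-\mathrm i\omega L}} .
\]
Assumption~\ref{a1} holds with $\mm(s)=2s+4a_0(Ls)^p$, and $\|\hat G/\hat G_1-1\|_\infty=O(a_\eps)$. We claim that $J(h)\sim a_\eps^2/(2\eps)$.

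Let $\beta_1$ be the exponentially small minimizer of Example 2, and put $\beta_2=a_\eps G_1(\cdot-L)$. Then $\beta=\beta_1+\beta_2-\beta_1*\beta_2$ is admissible in (\ref{J}), because $\hat G(1-\hat\beta)=(1-a_\eps)\hat G_1(1-\hat\beta_1)$. This gives the upper bound. For $\chi\in C_c^\infty(h,\infty)$ and $f=\chi-\eps\dot\chi$, we have $\|\check G*f-\chi\|=O(a_\eps)\|\chi\|$ and $\langle f,G\rangle=\langle\check G*f,\beta\rangle$. Letting $\chi\to\beta_2$ in $L^2$ gives the lower bound.

Thus the limiting predictability is $0$ for $p>\frac12$, $a_0^2/2$ for $p=\frac12$, and $\infty$ for $p<\frac12$. In the last case, $\alpha_\eps\to\infty$ whenever $r=0$ and $(A,\bar B_0)$ is controllable. To see this, use $v_*=0$ and $v_0=Kx/\sqrt{\bar c_0}$ in the proof of Lemma~\ref{alt}, with $K$ placing the poles and $\bar c_0$ large.

\section{Conclusions}

For linear systems with multiple input delays and Gaussian gains satisfying Assumptions \ref{a1} and \ref{a2}, the wideband limit of the optimal mean-square rate is determined by (\ref{are}). The whole correlation structure enters through one number per channel, and the It\^o model is correct for all plants exactly when these numbers vanish. The results are asymptotic and do not decide stabilizability when $\alpha^*(c)=0$. State-dependent noise, non-Gaussian gains and channels with different spectral shapes are not covered.

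\appendix

\section{Auxiliary estimates}\label{apA}

A smooth function $\psi$, possibly depending on $\eps$, \emph{has scale $L$} if $|\psi^{(j)}|\le C_jL^{-j}$ for all $j\ge0$, with constants independent of $\eps$.

\begin{lemma}\label{mult}
Let $\psi$ have scale $L$, where $L/\eps\to\infty$. There is a bounded operator $\T_\psi$ on $L^2(R)$ with $\psi\cdot(G*f)=G*\T_\psi f$, and $\|\T_\psi-\psi\|\to0$ uniformly for given $C_j$. If $\psi$ is also supported in an interval of length $O(L)$, then
\[
\|\widehat{\psi G}/\hat G-\psi(0)\|_\infty\to0,\qquad\|\widehat{\T_\psi f}\|_\infty\le C\min\big(\|\hat f\|_\infty,\sqrt L\,\|f\|\big).
\]
\end{lemma}

\emph{Proof.} First let $\psi$ be bounded with spectrum in $[-\Lambda,\Lambda]$. Split $f$ into pieces with spectra in $[k\Lambda,(k+1)\Lambda)$. On $[(k-1)\Lambda,(k+2)\Lambda]$, both $\hat G/\hat G(k\Lambda)$ and its reciprocal are within $\mm(2\eps\Lambda)$ of one. These intervals overlap three times, so
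\[
\|\T_\psi-\psi\|\le\sqrt3\,\big[(1+\mm(2\eps\Lambda))^2-1\big]\|\psi\|_\infty .
\]
A function of scale $L$ has a Littlewood--Paley decomposition whose $j$th piece, $j\ge0$, has $\Lambda=2^{j+1}/L$ and supremum $O(2^{-jN})$ for every $N$. Summation and dominated convergence give the first claim.

For compactly supported $\psi$,
\begin{equation}\label{Tf}
\widehat{\T_\psi f}(\omega)=\frac1{2\pi}\int\hat\psi(\nu)\frac{\hat G(\omega-\nu)}{\hat G(\omega)}\hat f(\omega-\nu)d\nu .
\end{equation}
The same formula with $\hat f=1$ gives $\widehat{\psi G}/\hat G$. Since $|\hat\psi(\nu)|=O(L(1+L|\nu|)^{-N})$ for every $N$, the other claims follow from (\ref{mod}) and the Cauchy--Schwarz inequality. \hfill$\square$

Call an $\eps$-dependent random sequence $(Y_l)_{l\ge0}$ \emph{negligible} if, for every $\lambda>0$,
\[
E\exp\Big(\lambda\sum_{l<N}|Y_l|\Big)\le e^{o(1)N}\quad\text{uniformly in }N\ge1 .
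\]
Finite sums of negligible sequences are negligible, by H\"older's inequality.

\begin{lemma}\label{neg}
(a) Suppose that, uniformly in $N$ and in the signs, $\sum_{l<N}\pm Y_l$ is centered Gaussian with variance $o(1)N$, or is a centered quadratic form in the white noises whose operator satisfies $\|\mathsf K\|=o(1)$ and $\|\mathsf K\|_{HS}^2=o(1)N$. Then $(Y_l)$ is negligible.

(b) Let $\Phi$ be a vector with components $1$ and $b_j*dw_j$, where $\|b_j\|=O(1)$ and $\|\hat b_j\|_\infty\to0$. For every fixed bounded $\psi$ supported in $[0,T]$, the sequence $\int\psi(t-lT)(\Phi\Phi'-E\Phi\Phi')dt$ is negligible.
\end{lemma}

\emph{Proof.} (a) The quadratic form equals $\sum_j\kappa_j(Z_j^2-1)$ with independent standard normal $Z_j$, where $|\kappa_j|\le\|\mathsf K\|$ and $\sum\kappa_j^2\le\|\mathsf K\|_{HS}^2$. In both cases, therefore, $E\exp(\lambda\sum\pm Y_l)\le e^{o(1)N}$ for each fixed $\lambda$. Apply this with $p\lambda$, sum over the signs and use Jensen's inequality. We get $E\exp(\lambda\sum|Y_l|)\le(2^Ne^{o(1)N})^{1/p}$, and $p\ge1$ is arbitrary.

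(b) Put $\Psi=\sum_{l<N}\pm\psi(\cdot-lT)$. The linear entries have variance at most $\|\hat b_j\|_\infty^2\|\Psi\|^2$. The quadratic entries have operators $\Cv_{b_i}^*\Psi\Cv_{b_j}$, of norm $o(1)$ and Hilbert--Schmidt norm at most $\|\hat b_i\|_\infty\|\Psi\|\|b_j\|$. Apply (a). \hfill$\square$

\begin{lemma}\label{mart}
Let $V\ge0$ be continuous with polynomial growth, let $Z\sim N(0,\Sigma)$, and let $\varrho>EV(Z)$. There is $\lambda$ such that
\[
E\big[V(X+Y)e^{-\lambda S}\big]\le\varrho,\qquad S=|Y|+|\langle X\rangle-\Sigma|,
\]
for every random vector $Y$ and every terminal value $X$ of a continuous martingale starting at zero, with terminal bracket $\langle X\rangle$. The same holds conditionally on the initial $\sigma$-algebra.
\end{lemma}

\emph{Proof.} The bounds $E\exp(\pm X_j-\frac12\langle X\rangle_{jj})\le1$ give $E[V(X+Y)^2e^{-2S}]\le C$. Hence the event $\{S>\delta\}$ contributes at most $C^{1/2}e^{-(\lambda-1)\delta}$.

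Stop the martingale when $\Sigma+2\delta I$ minus its bracket first becomes singular, or at the terminal time. Let $R$ be this difference at the stopping time. Add $R^{1/2}Z_1$ to the stopped value, with $Z_1$ an independent standard normal vector. The characteristic function shows that the sum $Z_\delta$ has law $N(0,\Sigma+2\delta I)$.

On $\{S\le\delta\}$ there is no early stopping, and $|X+Y-Z_\delta|\le\delta+\sqrt{3\delta}|Z_1|$. This event therefore contributes at most $EV(Z)$ plus an error that tends to zero with $\delta$, uniformly in $X,Y$. Choose $\delta$ and then $\lambda$. For the last claim, condition on an arbitrary initial event. \hfill$\square$

\section{Proofs of Lemmas \ref{rep} and \ref{car}}\label{apB}

\emph{Proof of Lemma \ref{rep}.} Write $h=h_i$ and let $\beta_0$ be the minimizer in (\ref{J}). Let $0\le\psi\le1$ have scale $\ell$, vanish before $h-\ell$ and equal one after $h$. Put $\beta=\T_\psi\beta_0$. Then $G*\beta=\psi\cdot(G*\beta_0)$ equals $G$ on $(h,\infty)$. By (\ref{J}) and Lemma~\ref{mult},
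\[
J(h)\le\|\beta\|^2\le(1+o(1))J(h).
\]
Also $G*\beta$ vanishes before $h-\ell$. By minimum phase, the functions $G(t-\cdot)$ with $t\le h-\ell$ span a dense subspace of $L^2(-\infty,h-\ell)$. Hence $\beta$ vanishes before $h-\ell$.

Next we show $\|\hat\beta\|_\infty\to0$. Fix $\delta>0$ and put $\psi_2(t)=\psi_0((t-h)/\delta)$. Let $\psi_1$ equal $\psi_0$ on $(-\infty,0]$, one on $[0,h]$, and $\psi_2$ on $[h,\infty)$. Once $\ell<\delta/2$,
\[
G*\beta=(1-\psi_1)G+\psi_2\cdot(G*\beta),\qquad\text{so}\qquad\hat\beta=1-\widehat{\psi_1G}/\hat G+\widehat{\T_{\psi_2}\beta}.
\]
Lemma~\ref{mult} gives $\|\hat\beta\|_\infty\le o(1)+C\sqrt\delta\|\beta\|$ with $C$ independent of $\delta$. Since $\delta$ is arbitrary, the claim follows.

Now $g_i=G-G*\beta$ is supported in $[0,h]$. The series $b_i=\beta+\beta*\beta+\cdots$ converges in $L^2(h-\ell,\infty)$, and $\hat b_i=\hat\beta/(1-\hat\beta)$. This gives the factorization and the first two limits. For the third, take $\psi_3(t)=e^{-At}\psi_0(t/(2H))$. Then $\widehat{e^{-A\cdot}g_i}/\hat G=\widehat{\psi_3G}/\hat G-\widehat{\T_{\psi_3}\beta}$, and Lemma~\ref{mult} applies entrywise. \hfill$\square$

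\medskip
\emph{Proof of Lemma \ref{car}.} If $c_j=0$, take $f_j=0$. Otherwise choose $f\in L^2(h_j,\infty)$ such that $\chi=\check G*f$ has norm one and $\langle f,G\rangle\to\sqrt{c_j}$. We cut off the peaks of $\hat\chi$ with an outer function, a standard device in Hardy space interpolation \cite{Kis}.

For $\kappa>0$, the function $\log^+(|\hat\chi|/\kappa)$ is even and at most $|\hat\chi|/\kappa$. Let $p$ be twice its inverse transform, restricted to $(0,\infty)$. Then $\operatorname{Re}\hat p=\log^+(|\hat\chi|/\kappa)\ge0$ and $\|p\|\le\sqrt2/\kappa$. Thus $O=e^{-\hat p}$ is a causal transfer function with $|O|\le1$ and $|1-O|\le|\hat p|$. Define $f^\kappa\in L^2(h_j,\infty)$ by $\widehat{f^\kappa}=O\hat f$. Then $\chi^\kappa=\check G*f^\kappa$ satisfies $\|\chi^\kappa\|\le1$ and $\|\widehat{\chi^\kappa}\|_\infty\le\kappa$. For any $g_0\in L^2(0,h_j)$,
\[
|\langle f-f^\kappa,G\rangle|=|\langle f-f^\kappa,G-g_0\rangle|\le\frac1{2\pi}\int|1-O||\hat\chi|\Big|1-\frac{\hat g_0}{\hat G}\Big|d\omega\le\frac{\sqrt2}\kappa\Big\|1-\frac{\hat g_0}{\hat G}\Big\|_\infty .
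\]

If $c_j<\infty$, take $g_0=g$ and $f_j=f^\kappa$, with $\kappa\to0$ so slowly that the right side tends to zero. Then (\ref{J}) forces $\|\chi_j\|\to1$. If $c_j=\infty$, take $g_0=0$ and $\kappa=1$, so that $\langle f^1,G\rangle\to\infty$. Put $f_j=\sqrt{\bar c_j}f^1/\langle f^1,G\rangle$. \hfill$\square$

\section{Proof of Theorem \ref{nec}}\label{apC}

Suppose that $\alpha+2\gamma$ is achievable along a subsequence, with $\gamma>0$, and that the conclusion fails. Take $P$ from Lemma~\ref{alt} and $x_0$ with $Px_0\ne0$. Use zero initial input and an input $u$ achieving this rate. Below, $C$ denotes constants independent of $\eps$, of $u$, and of the parameter $\delta\in(0,1]$ of Step 2. Constants $C_\eps$ may depend on all three.

\emph{Step 1: removal of degenerate directions.} Setting $v_a=0$ in (\ref{cert}) gives $A'P+PA+\alpha P\ge0$, so $\ker P$ is $A$-invariant. Pass to the quotient by $\ker P$. Then $P>0$, and $\bar B_j=0$ for $j\notin\I$.

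By (\ref{cert}), $B$ vanishes on $\bigcap_i\ker\bar B_i$. So does $B_\eps$, by the last part of Assumption~\ref{a2}. These input directions do not enter (\ref{z}), and we discard them. If no direction remains, the argument below applies with $v=e_i=0$.

Normalize at $\alpha+\gamma$. Then $\Omega_0=\sum_i\bar B_i'P\bar B_i$ has a positive definite limit, and minimizing (\ref{cert}) over the $v_a$ gives
\begin{equation}\label{strict}
A'P+PA-\sum_{a\in\{*\}\cup\I}PF_a\Omega_0^{-1}F_a'P\ge(\gamma-o(1))P .
\end{equation}
Moreover, $E(|z(t)|^2+|u(t)|^2)\le C_\eps e^{-\gamma t}$.

\emph{Step 2: a change of measure that makes the drift average out on every path.} For $i\in\I$, the process $\vartheta_i(t)=\theta_i(t+d_i)$ is adapted, because $b_i$ vanishes before $d_i$. Put $\Phi=(1,\vartheta')'$ and $\Sigma_\eps=E\Phi\Phi'$, so that $\Sigma_\eps\to\operatorname{diag}(1,(c_i)_{i\in\I})$. For each integer $l$ let
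\[
R_l(t)=\int_l^t(\Phi\Phi'-\Sigma_\eps)ds,\qquad\sigma_l=(l+1)\wedge\inf\{t\ge l:|R_l(t)|\ge\delta\}.
\]
On $[l,l+1)$ define $\tilde\vartheta(t)=\vartheta(t)1_{\{t<\sigma_l\}}$ and $\tilde\Phi=(1,\tilde\vartheta')'$. Then
\begin{equation}\label{good}
\tilde\Phi\tilde\Phi'dt\le\Sigma_\eps dt+dR_l(t\wedge\sigma_l),\qquad\int_l^{l+1}|\tilde\vartheta|^2dt\le C .
\end{equation}

We claim that $\int_l^{l+1}|\vartheta-\tilde\vartheta|^2dt$ is negligible for fixed $\delta$. Divide $[l,l+1]$ into a fixed number $M\ge4|\Sigma_\eps|/\delta$ of equal parts. Let $Y_l$ be the sum of the norms of the increments of $R_l$ over these parts. It is negligible by Lemma~\ref{neg}(b). Since $\Phi\Phi'\ge0$, we have $|R_l|\le Y_l+2|\Sigma_\eps|/M$ on $[l,l+1]$. Thus $\sigma_l<l+1$ implies $Y_l\ge\delta/2$. Also $\int_l^{l+1}|\vartheta|^2dt\le C(1+Y_l)$. The quantity in question is therefore at most $CY_l/\delta$.

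Put $\pi_i(t)=(\vartheta_i-\tilde\vartheta_i)(t-d_i)$ and $Z_t=\exp(-\sum_i\int_0^t\pi_idw_i-\frac12\int_0^t|\pi|^2ds)$. By the claim and stationarity, Novikov's condition holds for small $\eps$. For each $q>1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Z}
EZ_t^q\le\Big(E\exp\Big[(2q^2-q)\int_0^t|\pi|^2ds\Big]\Big)^{1/2}\le e^{o(1)(t+1)} .
\end{equation}
Let $\Q$ be the measure on path space with density $Z_t$ on each $\mathcal F_t$ \cite[Section 3.5]{KS}. Under $\Q$, the $\tilde w_i=w_i+\int_0^\cdot\pi_ids$ are independent Brownian motions. Define
\[
\zeta(t)=y(t)+\sum_{i\in\I}\int_{t-d_i}^te^{A(t-s-d_i)}\bar B_iv(s)\tilde\vartheta_i(s)ds .
\]
Put $M_*=\tilde B$, $M_i=e^{-Ad_i}\bar B_i$ and $\mathcal B(t)=M_*+\sum_i\tilde\vartheta_i(t)M_i$. By Lemma~\ref{red}, $\zeta(0)=x_0$ and
\begin{equation}\label{zeta}
d\zeta=\Big(A\zeta+\mathcal B(t)v+\sum_i\tilde\vartheta_i(t-d_i)e_i\Big)dt+\sum_iU_id\tilde w_i .
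\end{equation}

\emph{Step 3: moments of the total energy.} With $|e|^2=\sum_i|e_i|^2$, define
\[
\mathcal L_t=|x_0|^2+\int_0^t\big(|\zeta|^2+|v|^2+|e|^2\big)ds,\qquad\mathcal S_t=\mathcal L_t+\sum_{0\le l\le t}\ \sup_{l\le s\le(l+1)\wedge t}|\zeta(s)|^2 .
\]
We have $\sum_i\int_0^t|U_i|^2ds\le C\mathcal L_t$. By (\ref{good}), over an interval of length at most two, the squared integral of the norm of the drift in (\ref{zeta}) is at most $C$ times the increment of $\mathcal L$.

To bound the $l$th supremum, integrate (\ref{zeta}) from a point of $[l-1,l]$, average over that point and apply Doob's inequality. For $l=0$, integrate from zero. Summing over $l$ gives, for every bounded stopping time $\sigma$ and also conditionally on $\mathcal F_0$,
\begin{equation}\label{dom}
E_\Q\mathcal S_\sigma\le CE_\Q\mathcal L_\sigma .
\end{equation}
Since $\mathcal L$ is continuous and increasing, Lenglart's inequality \cite[Proposition IV.4.7]{RY} turns (\ref{dom}) into $E_\Q\mathcal S_\infty^p\le\frac{2-p}{1-p}C^pE_\Q\mathcal L_\infty^p$ for $0<p<1$.

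Let $V_l=\int_l^{l+1}(|\zeta|^2+|v|^2+|e|^2+|u|^2)dt$. By (\ref{y}) and the Cauchy--Schwarz inequality,
\[
V_l\le C\int_l^{l+1}|z|^2dt+\Theta_l\int_{l-H}^{l+1}|u|^2dt,
\]
where, for fixed $\eps$, all moments of $\Theta_l$ under the original measure are bounded uniformly in $l$. H\"older's inequality gives $EV_l^{p_1}\le C_\eps e^{-\gamma p_1l}$ for $p<p_1<1$. A second application, with (\ref{Z}), gives $E_\Q V_l^p=E[Z_{l+1}V_l^p]\le C_\eps e^{(o(1)-\gamma p)l}$. This is summable. Hence, for fixed $p<1$ and $\delta$, and all small $\eps$,
\begin{equation}\label{mom}
E_\Q\mathcal S_\infty^p<\infty,\qquad u\in L^2(0,\infty)\quad\Q\text{-a.s.}
\end{equation}

\emph{Step 4: an energy inequality.} Let $\sigma$ be a bounded stopping time with $\mathcal S_\sigma$ bounded, and put
\[
\mathcal E_\sigma=|\zeta(\sigma)|^2+\int_{\sigma-H}^\sigma|v|^2dt+\Big(\mathcal S_\sigma\int_0^\sigma|e|^2dt\Big)^{1/2}\le3\mathcal S_\sigma .
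\]
Since $U_i=\bar B_iv(\cdot-d_i)+e_i$, we have $\sum_i\int_0^\sigma|U_i|_P^2dt\ge\int_0^\sigma v'\Omega_0v\,dt-C\mathcal E_\sigma$. By (\ref{good}), $\int_0^\sigma|\tilde\vartheta_i(t-d_i)\zeta'Pe_i|dt\le C\mathcal E_\sigma$. It\^o's formula for $|\zeta|_P^2$ therefore yields
\begin{equation}\label{en}
|x_0|_P^2+E_\Q\int_0^\sigma\big[\zeta'(A'P+PA)\zeta+2\zeta'P\mathcal Bv+v'\Omega_0v\big]dt\le CE_\Q\mathcal E_\sigma .
\end{equation}

For $0<\kappa<1$, define the order-preserving linear map
\[
\Lambda(X)=(1-\kappa)^{-1}\sum_{a,b\in\{*\}\cup\I}X_{ab}PM_a\Omega_0^{-1}M_b'P .
\]
Completing the square gives $2\zeta'P\mathcal Bv+v'\Omega_0v\ge\kappa v'\Omega_0v-\zeta'\Lambda(\tilde\Phi\tilde\Phi')\zeta$. Since $M_*\to B$ and $M_i\to D_i$, (\ref{strict}) allows us to fix $\kappa$ with $A'P+PA-\Lambda(\Sigma_\eps)\ge\frac\gamma2P$ for small $\eps$.

By (\ref{good}), it remains to bound $\sum_l\int\zeta'(dS_l)\zeta$, where $S_l(t)=\Lambda(R_l(t\wedge\sigma_l))$ and the $l$th integral runs over $[l,l+1]\cap[0,\sigma]$. Here $S_l(l)=0$, $|S_l|\le C\delta$, and
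\[
\zeta'(dS_l)\zeta=d(\zeta'S_l\zeta)-2\zeta'S_ld\zeta-\sum_iU_i'S_lU_idt .
\]
The bounds at the start of Step 3 show that the expectation of the sum is at most $C\delta E_\Q\mathcal S_\sigma$. As $\int_0^\sigma|e|^2dt\le\mathcal E_\sigma$, (\ref{en}) now gives $E_\Q\mathcal L_\sigma\le CE_\Q\mathcal E_\sigma+C\delta E_\Q\mathcal S_\sigma$. Using (\ref{dom}) and fixing $\delta$ small, we obtain
\begin{equation}\label{key}
E_\Q\mathcal S_\sigma\le CE_\Q\mathcal E_\sigma .
\end{equation}

\emph{Step 5: the energy has a heavy tail.} This is a self-improvement argument in the spirit of Gehring's lemma \cite{Geh}. For $\lambda>\mathcal S_0$ let $\sigma^\lambda=\inf\{t:\mathcal S_t>\lambda\}$. The process $\mathcal S$ jumps only at integers, and a jump at most doubles it. Hence $\mathcal S_\infty\wedge\lambda\le\mathcal S_{\sigma^\lambda}\le2\lambda$.

Apply (\ref{key}) to $\sigma^\lambda\wedge t$ and let $t\to\infty$. On $\{\mathcal S_\infty\le\lambda\}$, the first two terms of $\mathcal E_t$ tend to zero. The limit of the third is at most $o(1)\mathcal S_\infty$, by Lemma~\ref{red} and (\ref{mom}). On the complement, $\mathcal E_{\sigma^\lambda\wedge t}\le6\lambda$. After absorbing the $o(1)$ term, we find $K>1$, independent of $\eps$, with
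\[
\Upsilon(\lambda):=E_\Q(\mathcal S_\infty\wedge\lambda)\le K\lambda\,\Q(\mathcal S_\infty>\lambda)=K\lambda\frac{d\Upsilon}{d\lambda}\qquad\text{for a.e. }\lambda>\mathcal S_0 .
\]
Thus $\lambda^{-1/K}\Upsilon(\lambda)$ is positive and nondecreasing. But $\Upsilon(\lambda)\le\lambda^{1-p}E_\Q\mathcal S_\infty^p$. For $1-1/K<p<1$ and small $\eps$, this contradicts (\ref{mom}). \hfill$\square$

\section{Proof of Theorem \ref{suf}}\label{apD}

Normalize at $\alpha$. With $A_c=A+\sum_aF_aK_a$ and the limiting values of the $\bar B_i$, (\ref{are}) gives
\begin{equation}\label{lyap}
A_c'P+PA_c+\sum_{i,a}K_a'\bar B_i'P\bar B_iK_a\le-I .
\end{equation}
Apply $u=0$ for a time $H$ and then reset the clock. No input is now in transit, and $x(0)$ has all moments.

\emph{Step 1: the controller.} It is periodic with period $T=M\Delta+H$, where $\Delta$ and $M$ are chosen in Step 2, independently of $\eps$. Take $\varpi\in C_c^\infty(0,\Delta)$ with $0\le\varpi\le1$ and $\int\varpi\ge\Delta-\Delta^2$. Put $\varpi_k=\varpi(\cdot-k\Delta)$. On the first period set
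\begin{equation}\label{ctrl}
u(t)=\sum_{k=0}^{M-1}\varpi_k(t)\sum_a\phi_a(t)K_az_k .
\end{equation}
The effect of slot $k$ through channel $i$ is described by
\[
\Gamma_{ik}=\int\varpi_k(t)e^{-A(t+h_i)}\big(B_i+\xi_i(t+h_i)\bar B_i\big)\sum_a\phi_a(t)K_a\,dt .
\]
By Lemma~\ref{car}, $\bar\Gamma_{ik}=\lim E\Gamma_{ik}$ exists, and $\sum_i\bar\Gamma_{ik}=\int\varpi_ke^{-At}dt\sum_aF_aK_a$. Put $\tilde\Gamma_{ik}=\Gamma_{ik}-\bar\Gamma_{ik}$ and $n_i=\lfloor\tau_i/\Delta\rfloor+1$. Define $z_0=x(0)$ and
\begin{equation}\label{rec}
z_{k+1}=e^{A\Delta}z_k+e^{A(k+1)\Delta}\sum_i\big(\bar\Gamma_{ik}z_k+\tilde\Gamma_{i,k-n_i}z_{k-n_i}\big),
\end{equation}
omitting terms with negative index. For small $\eps$ we have $h_i\le n_i\Delta$, so $z_k$ is $\mathcal F_{k\Delta}$-measurable. All inputs have arrived by time $T$, and
\begin{equation}\label{xT}
x(T)=e^{AT}\Big(x(0)+\sum_{i,k}\Gamma_{ik}z_k\Big)=e^{AH}z_M+e^{AT}\sum_i\sum_{M-n_i\le k<M}\tilde\Gamma_{ik}z_k .
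\end{equation}
Repeat the construction on every period. Then $x((l+1)T)=\mathcal M(\Xi_l)x(lT)$, where $\Xi_l$ collects the entries of the $\tilde\Gamma_{ik}$ in period $l$. The matrix polynomial $\mathcal M$ does not depend on $\eps$.

\emph{Step 2: contraction in a Gaussian model.} Let $\Xi$ be the Gaussian vector obtained by replacing $\tilde\Gamma_{ik}$ with
\[
\sum_a\rho_a\int\varpi_k(t)e^{-A(t+\tau_i)}\bar B_iK_a\,dW_{ia}(t),
\]
with independent Brownian motions $W_{ia}$ and the limiting $\bar B_i$. Let $\Sigma$ be its covariance, and take $z_0$ deterministic. The new noise terms in (\ref{rec}) are then centered, mutually independent, and independent of $z_0,\dots,z_k$. In slot $k-n_i$ we have $0\le(k+1)\Delta-t-\tau_i\le2\Delta$. Hence
\begin{align*}
E|z_{k+1}|_P^2\le{}&E|z_k|_P^2+\Delta Ez_k'(A_c'P+PA_c)z_k+\Delta\sum_{i,a}E|\bar B_iK_az_{k-n_i}|_P^2\\
&+C\Delta^2\Big(E|z_k|^2+\sum_iE|z_{k-n_i}|^2\Big).
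\end{align*}
Continue the recursion for all $k$ and sum. By (\ref{lyap}), $\sum_kE|z_k|^2<\infty$ for a small $\Delta$, which we fix. By (\ref{xT}), $E|x(T)|^2\to0$ as $M\to\infty$, for every $z_0$. We can thus fix $M$ with $E|\mathcal M(\Xi)|^2<1$, and then $q>2$ and $\varrho$ with $E|\mathcal M(\Xi)|^q<\varrho<1$.

\emph{Step 3: comparison with the Gaussian model.} Following \cite{XZ}, put $W_i(t)=w_i(t+h_i)$, and let $\mathcal G_t$ be generated by the increments of the $W_i$ up to $t$. Then $\xi_i(\cdot+h_i)=G*dW_i$ and $\phi_j=f_j*dW_j$. Put $\chi_j^\circ=\check g*f_j$ for $j\in\I$, and $\chi_j^\circ=0$ otherwise. These kernels vanish on $(-\infty,0)$. By (\ref{g}) and Lemma~\ref{car}, $\|\chi_j-\chi_j^\circ\|\to0$ and $\|\hat\chi_j^\circ\|_\infty\to0$. The processes $\varphi_j=\chi_j^\circ*dW_j$ and $\varphi_*=1$ are $\mathcal G_t$-adapted.

Let $\psi\in C_c^\infty(0,T)$ and $\Psi=\sum_{l<N}\pm\psi(\cdot-lT)$. Then $\Psi$ has scale one and each of its Sobolev norms is $O(\sqrt N)$, uniformly in the signs. Consequently
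\begin{equation}\label{Psi}
\int|\hat\Psi|^2d\nu=O(N),\qquad\int|\hat\Psi(\nu)|^2\mm(\eps|\nu|)^2d\nu=o(1)N .
\end{equation}
The centered Gaussian variables $\int\Psi\xi_i(\cdot+h_i)dt-\int\Psi dW_i$ and $\int\Psi\phi_jdt$ have variances
\[
\frac1{2\pi}\int|\hat\Psi|^2|\hat G-1|^2d\nu\qquad\text{and}\qquad\frac1{2\pi}\int|\hat\Psi|^2|\hat\chi_j/\hat G|^2d\nu .
\]
Both are $o(1)N$ by (\ref{mod}), (\ref{Psi}) and Lemma~\ref{car}. Further,
\[
\int\Psi\big(\phi_j\,\xi_i(\cdot+h_i)-\delta_{ij}\langle f_j,G\rangle\big)dt-\int\Psi\varphi_jdW_i
\]
is a centered quadratic form with operator
\[
\Cv_{f_j}^*\Psi\Cv_G-\Cv_{\chi_j^\circ}^*\Psi=\Cv_{\chi_j}^*(\T_\Psi-\Psi)+\Cv_{\chi_j-\chi_j^\circ}^*\Psi .
\]
Its norm is $o(1)$ by Lemmas \ref{car} and \ref{mult}. By (\ref{Tf}), the first summand has squared Hilbert--Schmidt norm at most $\|\chi_j\|^2\int|\hat\Psi|^2\mm(\eps|\nu|)^2d\nu$. For the second it is $\|\chi_j-\chi_j^\circ\|^2\|\Psi\|^2$. Both are $o(1)N$.

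Apply Lemma~\ref{neg}(a), with $\psi$ ranging over the entries of $\varpi_ke^{-At}$. We obtain $\Xi_l=X_l+Y_l$ with $Y_l$ negligible. Here $X_l$ collects the entries of the It\^o integrals
\[
\sum_a\int\varpi_k(t)e^{-A(t+h_i)}\bar B_iK_a\,\varphi_a(t+lT)\,dW_i(t+lT).
\]
Since $E\varphi_a\varphi_b\to\delta_{ab}\rho_a^2$, Lemma~\ref{neg}(b) shows that $\langle X_l\rangle-\Sigma$ is negligible. Thus $S_l=|Y_l|+|\langle X_l\rangle-\Sigma|$ is negligible.

\emph{Step 4: the infinite horizon.} The variables $\Xi_l$ and $S_l$ are $\mathcal G_{(l+1)T}$-measurable. Lemma~\ref{mart} gives $\lambda$, independent of $\eps$, with
\[
E\big[|\mathcal M(\Xi_l)|^qe^{-\lambda S_l}\,\big|\,\mathcal G_{lT}\big]\le\varrho .
\]
For $2<p<q$, iteration and H\"older's inequality give
\[
E\prod_{l<N}|\mathcal M(\Xi_l)|^p\le\varrho^{Np/q}\Big(E\exp\Big[\frac{\lambda p}{q-p}\sum_{l<N}S_l\Big]\Big)^{1-p/q}\le\big(\varrho^{p/q}e^{o(1)}\big)^N .
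\]
This decays exponentially for small $\eps$. For $t$ in period $N$,
\[
|x(t)|+|u(t)|\le\Theta(t)\,|x(0)|\prod_{l<N}|\mathcal M(\Xi_l)|,
\]
where, for fixed $\eps$, all moments of $\Theta(t)$ are bounded uniformly in $t$. Since $p>2$, H\"older's inequality shows that $E(|x(t)|^2+|u(t)|^2)$ is bounded. Undoing the normalization, $\alpha$ is achievable. \hfill$\square$

\end{document}
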